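# A Short Proof That Boundedly Rational Fictitious Play Converges When the Best Reply Is a Contraction

Claude

*Autonomous unpublished manuscript*

Chen, Friedman, and Thisse (1997) showed that fictitious play by boundedly rational players in a finite game converges in probability to equilibrium if the best reply function is a contraction. We prove this theorem with one variance calculation and one chain of inequalities, without a differential equation, a Lyapunov function, or a recursion to be solved. Under the same hypothesis the argument also gives convergence with probability one. A proof without derivatives shows that the hypothesis holds when utilities are positive and the rationality parameters are small. *Journal of Economic Literature* Classification Numbers: C72, C73, D83.

## 1. INTRODUCTION

Whether players can learn an equilibrium from experience has been asked since Brown (1951) and Robinson (1951) studied fictitious play, in which each player responds to the observed frequencies of the others' actions. With exact best replies the process may cycle (Shapley, 1964). Later work replaced exact best replies by random choices that favor the better actions, both in models of learning (Fudenberg and Kreps, 1993) and in the definition of equilibrium (McKelvey and Palfrey, 1995).

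Chen, Friedman, and Thisse (1997), henceforth CFT, study fictitious play when choice probabilities are proportional to a power of expected utility. Their main result, Theorem 3, says that if the resulting best reply function is a contraction, then the empirical distribution of play converges in probability to the unique equilibrium. Their Theorem 4 verifies the hypothesis for positive utilities and small rationality parameters. The difficulty is that players observe only random draws from one another's mixed strategies. CFT deal with it by cutting time into geometrically growing blocks, on which strategies are nearly constant, and comparing two paths of play block by block.

The theorem can now be reached in several other ways. One may pass to a differential equation (Benaïm and Hirsch, 1999; Hofbauer and Sandholm, 2002) or construct a smooth Lyapunov function for the norm in question (Z. Chen et al., 2020). For Euclidean contractions there is a direct supermartingale argument (Siegmund and Yakir, 2005), but the distance used by CFT is not Euclidean. The most elementary route that we know is that of Chandak (2026), who builds on Bravo and Cominetti (2024). It subtracts the averaged noise from the process, derives a one step inequality for what remains, and solves the resulting recursion. In similar fashion, Del Moral and Miclo (2004, 2006) separate a martingale term and estimate the solution of a recursive inequality for chains driven by their own occupation measure. These works treat more general processes than ours, and several give rates of convergence.

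We keep the separation of the noise, which belongs to this literature, and dispense with the recursion. In the long run, beliefs are no farther from equilibrium than strategies are, because beliefs are averages of strategies up to a vanishing error. Strategies are closer to equilibrium than beliefs are, by a factor $\theta<1$, because the best reply is a contraction. The long run distance $L$ therefore satisfies $L\le\theta L$. The idea of feeding an eventual bound on play back through the best reply is found in Milgrom and Roberts (1991) and in the successively smaller bounds of Tsitsiklis (1994). Here it is used only once, on an upper limit.

Section 2 describes the game and its equilibrium. Section 3 proves Theorems 3 and 4 of CFT and then strengthens the mode of convergence. Section 4 concludes.

## 2. THE ONE PERIOD GAME AND ITS EQUILIBRIUM

The model is that of CFT. There are $n$ players, each with pure strategies $1,\dots,m$, and player $i$ has utility $u^i_a\ge 0$ at the pure profile $a$. Let $S\subset\mathbb R^{mn}$ be the set of mixed strategy profiles, with distance

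$$
\rho(x,y)=\frac{\|x-y\|}{2mn},\qquad\text{where}\quad \|z\|=\sum_{i=1}^n\sum_{j=1}^m|z^i_j| .
$$

The set $S$ is compact and convex, and $\rho\le 1$ on it.

Against $s\in S$, the expected utility to player $i$ of pure strategy $j$ is

$$
U^i_j(s)=\sum_{a^{-i}}u^i_{j,a^{-i}}\prod_{k\ne i}s^k_{a^k}.
$$

Given rationality parameters $\mu_i\ge0$, the *boundedly rational best reply function* $\beta:S\to S$ is

$$
\beta^i_j(s)=\frac{[U^i_j(s)]^{\mu_i}}{\sum_{l=1}^m[U^i_l(s)]^{\mu_i}}, \tag{1}
$$

where the denominators are assumed to be positive.

**DEFINITION 1.** A *boundedly rational Nash equilibrium* is a profile $s^*\in S$ with $\beta(s^*)=s^*$.

Call $\beta$ a *contraction with ratio* $\theta$ if $0\le\theta<1$ and $\rho(\beta(x),\beta(y))\le\theta\rho(x,y)$ for all $x,y\in S$. Banach's theorem states that a contraction of a nonempty complete metric space into itself has exactly one fixed point. Thus the equilibrium exists and is unique whenever $\beta$ is a contraction. No result of CFT is used below.

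## 3. THE LEARNING PROCESS

The game is played in periods $t=0,1,2,\dots$. In period $t$ the players use a profile $s_t\in S$ that is determined by past play, and each draws an action from his own mixed strategy. Record the outcome as $\alpha_t\in S$, whose $(i,j)$ coordinate is one if player $i$ draws action $j$ and zero otherwise. Then

$$
E[\alpha_t\mid\alpha_0,\dots,\alpha_{t-1}]=s_t. \tag{2}
$$

For $t\ge1$, the *empirical distribution* and the *average strategy* are

$$
\bar P_t=\frac1t\sum_{\tau=0}^{t-1}\alpha_\tau,\qquad \bar s_t=\frac1t\sum_{\tau=0}^{t-1}s_\tau .
$$

Under *fictitious play*, $s_t=\beta(\bar P_t)$ for all $t\ge t_0$, where $t_0\ge1$ is fixed. The strategies used before $t_0$ are arbitrary.

### 3.1. Convergence in Probability

The first result is Theorem 3 of CFT. Its proof makes no use of the form of Eq. (1), so it applies to any choice rule $\beta:S\to S$ that is a contraction.

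**THEOREM 1.** *If $\beta$ is a contraction with ratio $\theta<1$, then under fictitious play both $\bar P_t$ and $s_t$ converge in probability to the unique boundedly rational Nash equilibrium $s^*$.*

*Proof.* Fix a coordinate. In that coordinate the errors $\alpha_\tau-s_\tau$ lie in $[-1,1]$ and, by Eq. (2), have mean zero given the past. They are therefore uncorrelated, so their average over $t$ periods has mean square at most $1/t$ and mean absolute value at most $1/\sqrt t$. Summing over coordinates gives

$$
E\rho(\bar P_t,\bar s_t)\le 1/\sqrt t. \tag{3}
$$

Let $L=\limsup_t E\rho(\bar P_t,s^*)\le1$. Then

$$
L\;\le\;\limsup_t E\rho(\bar s_t,s^*)\;\le\;\limsup_t E\rho(s_t,s^*)\;\le\;\theta L. \tag{4}
$$

The first inequality follows from Eq. (3) and the triangle inequality. The second holds because $\rho(\bar s_t,s^*)\le\frac1t\sum_{\tau<t}\rho(s_\tau,s^*)$ and averaging a sequence cannot raise its upper limit. The third is the contraction property, applied to $s_t=\beta(\bar P_t)$ and $s^*=\beta(s^*)$.

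Since $\theta<1$, every term of Eq. (4) is zero. Markov's inequality now gives convergence in probability. ■

It is useful to set this beside the route of Bravo and Cominetti (2024) and Chandak (2026). Adapted to fictitious play, their auxiliary process is $\bar s_t$, and they too need the noise estimate in Eq. (3). Their method then calls for the one step inequality

$$
\rho(\bar s_{t+1},s^*)\le\Big(1-\frac{1-\theta}{t+1}\Big)\rho(\bar s_t,s^*)+\frac{\theta}{t+1}\,\rho(\bar P_t,\bar s_t),
$$

or a squared version of it. One must then unroll this recursion and estimate the products and sums that arise, or appeal to a lemma on such recursions. Equation (4) replaces both the inequality and its solution.

The remaining probabilistic step is one that any proof must contain or cite in some form. When $\beta$ is constant, Theorem 1 is Bernoulli's law of large numbers, and the first paragraph above is the textbook proof of that law. The passage from Bernoulli's theorem to that of CFT thus takes only Eq. (4).

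### 3.2. Small Rationality Parameters

We turn to Theorem 4 of CFT, which supplies games to which Theorem 1 applies. Let $\bar u$ and $\underline u$ be the largest and smallest of all the utilities $u^i_a$. The proof compares ratios of choice probabilities, which avoids differentiating Eq. (1).

**THEOREM 2.** *Suppose $\underline u>0$ and let $\kappa=(\bar u-\underline u)/\underline u$. If $\theta=2\kappa\sum_i\mu_i<1$, then $\beta$ is a contraction with ratio $\theta$. In particular, if $0\le\mu_i<\underline u/(2n\bar u)$ for every $i$, then the boundedly rational Nash equilibrium is unique and fictitious play converges to it in probability.*

*Proof.* Take $x,y\in S$ and put $\delta=\|x-y\|$. Replacing one opponent's strategy $x^k$ by $y^k$ changes $U^i_j$ by $\sum_l(y^k_l-x^k_l)c_l$, where each $c_l$ is an expected utility and so lies in $[\underline u,\bar u]$. The coefficients sum to zero, so $(\bar u+\underline u)/2$ may be subtracted from each $c_l$. Making these replacements one opponent at a time gives

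$$
|U^i_j(x)-U^i_j(y)|\le(\bar u-\underline u)\,\delta/2 .
$$

As $U^i_j\ge\underline u$, neither of $U^i_j(x)$ and $U^i_j(y)$ exceeds the other by a factor greater than $1+\kappa\delta/2\le e^{\kappa\delta/2}$. Applying this to the numerator and the denominator of Eq. (1) yields

$$
\beta^i_j(y)\ge e^{-\mu_i\kappa\delta}\beta^i_j(x)\ge(1-\mu_i\kappa\delta)\,\beta^i_j(x).
$$

Since $\beta^i(x)$ and $\beta^i(y)$ are probability vectors,

$$
\sum_j|\beta^i_j(x)-\beta^i_j(y)|=2\sum_j\max\{\beta^i_j(x)-\beta^i_j(y),\,0\}\le2\mu_i\kappa\delta .
$$

Summing over $i$ gives $\|\beta(x)-\beta(y)\|\le\theta\|x-y\|$. If every $\mu_i<\underline u/(2n\bar u)$, then $\theta\le(\bar u-\underline u)/\bar u<1$, and Theorem 1 applies. ■

### 3.3. Convergence with Probability One

The results of CFT are now proved. A few more lines give a stronger mode of convergence, which is also available from the theory of stochastic approximation. The only addition is Rajchman's subsequence argument for the strong law of large numbers (see Chung, 1974, Section 5.1).

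**THEOREM 3.** *If $\beta$ is a contraction, then under fictitious play both $\bar P_t$ and $s_t$ converge to $s^*$ with probability one.*

*Proof.* Write $D_t=\rho(\bar P_t,\bar s_t)$. By Eq. (3), $E\sum_{k\ge1}D_{k^4}\le\sum_{k\ge1}k^{-2}<\infty$, so $D_{k^4}\to0$ with probability one. The quantity $tD_t=\|\sum_{\tau<t}(\alpha_\tau-s_\tau)\|/(2mn)$ changes by at most one per period. Hence, for $k^4\le t<(k+1)^4$,

$$
D_t\le D_{k^4}+\frac{(k+1)^4-k^4}{k^4},
$$

and so $D_t\to0$ with probability one. On every path for which $D_t\to0$, Eq. (4) holds with the expectations deleted, for the same three reasons as before. Its terms are again all zero. ■

## 4. CONCLUSION

Three results have been proved for boundedly rational fictitious play in finite games: (i) if the best reply function is a contraction, beliefs and strategies converge in probability to the unique equilibrium; (ii) it is a contraction when utilities are positive and the rationality parameters lie below an explicit bound; and (iii) the convergence in (i) holds with probability one. Results (i) and (ii) are Theorems 3 and 4 of CFT, and the contribution here is the brevity of their proofs.

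The argument has its limits. It gives no rate of convergence, for which the recursive methods remain appropriate, and it does not address local stability at large rationality parameters. For global convergence under a contraction, however, it shows that the path need not be followed from period to period. It is enough to compare the long run error of beliefs with that of strategies.

## REFERENCES

Benaïm, M., and Hirsch, M. W. (1999). "Mixed Equilibria and Dynamical Systems Arising from Fictitious Play in Perturbed Games," *Games Econ. Behav.* **29**, 36–72.

Bravo, M., and Cominetti, R. (2024). "Stochastic Fixed-Point Iterations for Nonexpansive Maps: Convergence and Error Bounds," *SIAM J. Control Optim.* **62**, 191–219; arXiv:2208.04193.

Brown, G. W. (1951). "Iterative Solution of Games by Fictitious Play," in *Activity Analysis of Production and Allocation* (T. C. Koopmans, Ed.), pp. 374–376. New York: Wiley.

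Chandak, S. (2026). "Concentration and Mean-Square Bounds for Contractive Stochastic Approximation: A Unified Elementary Approach," arXiv:2607.17595.

Chen, H.-C., Friedman, J. W., and Thisse, J.-F. (1997). "Boundedly Rational Nash Equilibrium: A Probabilistic Choice Approach," *Games Econ. Behav.* **18**, 32–54.

Chen, Z., Maguluri, S. T., Shakkottai, S., and Shanmugam, K. (2020). "Finite-Sample Analysis of Contractive Stochastic Approximation Using Smooth Convex Envelopes," *Adv. Neural Inform. Process. Systems* **33**.

Chung, K. L. (1974). *A Course in Probability Theory*, 2nd ed. New York: Academic Press.

Del Moral, P., and Miclo, L. (2004). "On Convergence of Chains with Occupational Self-Interactions," *Proc. Roy. Soc. London Ser. A* **460**, 325–346.

Del Moral, P., and Miclo, L. (2006). "Self-Interacting Markov Chains," *Stochastic Anal. Appl.* **24**, 615–660.

Fudenberg, D., and Kreps, D. M. (1993). "Learning Mixed Equilibria," *Games Econ. Behav.* **5**, 320–367.

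Hofbauer, J., and Sandholm, W. H. (2002). "On the Global Convergence of Stochastic Fictitious Play," *Econometrica* **70**, 2265–2294.

McKelvey, R. D., and Palfrey, T. R. (1995). "Quantal Response Equilibria for Normal Form Games," *Games Econ. Behav.* **10**, 6–38.

Milgrom, P., and Roberts, J. (1991). "Adaptive and Sophisticated Learning in Normal Form Games," *Games Econ. Behav.* **3**, 82–100.

Robinson, J. (1951). "An Iterative Method of Solving a Game," *Ann. Math.* **54**, 296–301.

Shapley, L. S. (1964). "Some Topics in Two-Person Games," in *Advances in Game Theory* (M. Dresher, L. S. Shapley, and A. W. Tucker, Eds.), pp. 1–28. Princeton: Princeton Univ. Press.

Siegmund, D., and Yakir, B. (2005). "An Urn Model of Diaconis," *Ann. Probab.* **33**, 2036–2042; arXiv:math/0412333.

Tsitsiklis, J. N. (1994). "Asynchronous Stochastic Approximation and Q-Learning," *Machine Learning* **16**, 185–202.
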